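# An efficiency bound for plug in least squares change point inference under unknown high dimensional mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaul, Fotopoulos, Jandhyala and Safikhani derived limiting distributions for a plug in least squares estimator of a mean change in a $p$-dimensional series of length $T$. Least squares ignores the correlations and the shape of the noise, and both can be exploited when the noise law is known. We give conditions under which neither can be exploited. The noise is a well conditioned linear mixture of i.i.d. symmetric subexponential sources with a regular density, such as the Laplace, and no source dominates in the direction of the jump. The mixing matrix is known up to a rotation that fixes the jump. If $p/T\to\infty$, the local likelihood ratios averaged over rotations are asymptotically those of least squares. For uncorrelated noise with sufficiently log-concave sources and an unknown orthogonal mixing matrix, this already holds when $p/T$ exceeds a constant. In both settings we obtain the exact limiting minimax coverage of intervals of a given length, for vanishing and non-vanishing jumps. An interval computed from the least squares profile attains it. For vanishing jumps, explicit tests show that neither dimension condition can be weakened in order.

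*Keywords: change point, efficiency bound, high dimensions, independent components.*

## 1 Introduction

Once the rate of a change point estimator is known to be optimal, the length of the resulting confidence interval depends on a constant. This article asks whether that constant can be reduced in the model
$$
x_t=\begin{cases}\theta_1^0+\varepsilon_t,& t=1,\dots,\tau^0,\\ \theta_2^0+\varepsilon_t,& t=\tau^0+1,\dots,T,\end{cases}\tag{1.1}
$$
where the $\varepsilon_t\in\mathbb R^p$ are i.i.d. with mean zero and covariance $\Sigma$. Put $\eta^0=\theta_1^0-\theta_2^0$, $\xi=\|\eta^0\|$ and $u=\eta^0/\xi$, and let
$$
Q(\tau,\theta_1,\theta_2)=\frac1T\sum_{t\le\tau}\|x_t-\theta_1\|^2+\frac1T\sum_{t>\tau}\|x_t-\theta_2\|^2 .
$$
Kaul et al. [14] study the minimizer $\tilde\tau$ of $Q(\cdot,\hat\theta_1,\hat\theta_2)$, where $\hat\theta_1,\hat\theta_2$ are sufficiently accurate sparse estimates. They allow subgaussian or subexponential noise, spatial dependence, and $p$ much larger than $T$. For $\xi\to0$ they prove
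$$
\xi^2(\tilde\tau-\tau^0)\Rightarrow\arg\max_{\zeta}\{2\sigma W(\zeta)-|\zeta|\},\qquad \sigma^2=\lim u^\top\Sigma u,\tag{1.2}
$$
with $W$ a two sided Brownian motion, and they give a random walk version for non-vanishing jumps. Thus the estimator adapts to the unknown means in the sense of Bickel [8]. The noise law is a second nuisance parameter, and their results leave open what could be gained by learning it.

The potential gain is large. Suppose that
$$
\varepsilon_t=Az_t,\tag{1.3}
$$
where the entries of $z_t$ are i.i.d. with unit variance, density $f$ and Fisher information $J$. If $A$ and $f$ are known, the likelihood replaces $\sigma^2$ by the limit of $1/(J\,u^\top\Sigma^{-1}u)$. This is smaller by the factor
$$
J\,(u^\top\Sigma u)(u^\top\Sigma^{-1}u).\tag{1.4}
$$
The factor is $2$ for uncorrelated Laplace sources, and it can be arbitrarily large.

Related gains have been studied before. Ritov [21] showed that unknown distributions need cost nothing in the scalar problem. Bhattacharjee et al. [7] compare likelihood with least squares for independent series. Aston and Kirch [1] identify $\Sigma^{-1}\eta^0$ as the best projection for testing, and Li and Xu [18] study ridge regularized tests. The localization lower bounds in [22, 23] concern rates, while Reale et al. [20] obtain sharp error exponents for independent Gaussian coordinates. In high dimensional regression, optimal procedures have been found among M-estimators [6] and among spectral estimators [16]. We know of no bound over all procedures that decides whether the factor (1.4) can be recovered for non-Gaussian noise in high dimensions.

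Our first result is that none of it can be recovered when $p/T\to\infty$ and $A$ is known only up to a rotation fixing $u$. We assume that $f$ is symmetric and regular, and that no source dominates in the direction $u$ (Conditions A and B). The statistician may know both means, the density $f$ and the singular values of $A$. After averaging over the rotation, the likelihood ratio between nearby dates is asymptotically
$$
\exp\big[T\{Q(\tau^0,\theta_1^0,\theta_2^0)-Q(\tau,\theta_1^0,\theta_2^0)\}/(2\sigma^2)\big].
$$
The proof integrates by parts along a vector field that leaves the rotation invariants of the data unchanged. The use of such fields comes from the work of Ball, Barthe and Naor [4] on the Fisher information of a marginal. The total variation approximation of Gram matrices in [11] requires $p\gg T^3$, so it does not cover this range.

Our second result concerns $\Sigma=I$, where only the shape of the noise could help. One might expect the usable part of $J-1$ to be positive whenever $T/p$ is bounded below. For sources satisfying Condition A′, it is exactly zero throughout a range $T\le cp$. The proof combines a second moment bound with second order concentration in the spirit of [9]. A phase in which the entry distribution is irrelevant has been predicted for extensive rank matrix factorization [5]. Auddy and Yuan [2] showed that estimating a mixing matrix takes a sample size linear in $p$. That result does not exclude a partial gain from an inconsistent estimate, and ours does.

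Section 2 states the two approximations. Section 3 derives the lower bounds and examines the conditions on the dimension. Section 4 constructs an interval that attains the bound. Proofs are in Appendix A, and the results quoted in them are stated in Appendix B.

*Notation*: $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $F\cdot G$ is the corresponding inner product. Scalar functions act entrywise. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $c,C>0$ do not depend on $T$ or $p$, and limits are taken as $T\to\infty$.

## 2 Assumptions and likelihood approximations

We work throughout with (1.1) and (1.3).

**Condition A (on the sources):** *The density $f$ is fixed, even, positive and locally absolutely continuous. It has variance one and $\int e^{c|x|}f(x)\,dx<\infty$ for some $c>0$. The score $\psi=-f'/f$ is the sum of a Lipschitz function and a bounded function.*

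The Gaussian, Laplace and logistic densities satisfy this condition. It implies that $J=\int\psi^2f$ is finite.

**Condition B (on the mixing matrix):** *The singular values of $A$ lie in a fixed interval $[\kappa,\phi]\subset(0,\infty)$. The vectors $b=A^\top u$ and $h=A^{-1}u$ satisfy $\|b\|^2\to\sigma^2$, $\|b\|_\infty\to0$ and $\xi\|h\|_\infty\to0$.*

Under Conditions A and B the noise is a subexponential vector with well conditioned covariance, as in [14]. The requirement $\|b\|_\infty\to0$ makes $u^\top\varepsilon_t$ asymptotically normal. Without it, the projected series could itself have a non-Gaussian shape to exploit. It holds with high probability for $A=\Sigma^{1/2}O$ with $O$ a uniformly random rotation. It fails for the local Toeplitz mixing in the Laplace simulations of [14].

**Condition C (on the jump size and the boundary):** *$\xi\to\xi_\infty\in[0,\infty)$ and $\xi^2\min(\tau^0,T-\tau^0)\to\infty$.*

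No other restriction is placed on the means, which may be as sparse as desired.

Given a distribution for $A$, let $P_\tau$ be the law of the data when the change is at $\tau$ and $A$ is drawn once from that distribution. Define
$$
\bar\Lambda_k=\frac{dP_{\tau^0+k}}{dP_{\tau^0}},\qquad
M_k=\exp\Big[\frac{T}{2\sigma^2}\big\{Q(\tau^0,\theta_1^0,\theta_2^0)-Q(\tau^0+k,\theta_1^0,\theta_2^0)\big\}\Big].
$$
Both theorems of this section conclude that
$$
\max_{|k|\le R\xi^{-2}}E_{\tau^0}|\bar\Lambda_k-M_k|\to0\qquad\text{for every }R>0.\tag{2.1}
$$

### 2.1 Correlated noise with $p/T\to\infty$

**Theorem 2.1.** *Suppose Conditions A and C hold, $A_0$ satisfies Condition B, and $p/T\to\infty$. Let $A=UA_0$, with $U$ uniform on the orthogonal matrices that fix $u$. Then (2.1) holds.*

All the matrices $UA_0$ have the same vectors $b$ and $h$. They therefore share the law of the projected series and the factor (1.4). Knowledge of any one of them would give the full gain, but asymptotically the data reveal nothing useful about which one is present. The theorem does not preclude gains from further structure, such as bandedness of $A$.

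### 2.2 Uncorrelated noise with $p$ proportional to $T$

**Condition A′ (additional curvature):** *Condition A holds, $\psi$ is continuously differentiable, and $1/2<\alpha\le\psi'\le\beta<\infty$.*

This condition allows $J$ to be arbitrarily large. For example, one may take smooth approximations to a $N(0,3/2)$ density truncated so as to have variance one.

**Theorem 2.2.** *Suppose Conditions A′ and C hold, and let $A$ be uniform on $SO(p)$. There is $c_*=c_*(\alpha,\beta)>0$ such that (2.1) holds with $\sigma^2=1$ whenever $T\le c_*p$.*

We do not determine the best $c_*$, nor whether this theorem extends to Laplace sources.

## 3 Lower bounds in vanishing and non-vanishing jump size regimes

If $\xi_\infty=0$, let $\mathbb G=\mathbb R$ with Lebesgue measure. Otherwise let $\mathbb G=\xi_\infty^2\mathbb Z$, with mass $\xi_\infty^2$ at each point. Let $\Pi$ be the random probability measure on $\mathbb G$ with density proportional to
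$$
\mathcal Z(\zeta)=\exp\{W(\zeta)/\sigma-|\zeta|/(2\sigma^2)\}.
$$
For $\ell,\zeta,v>0$ define
$$
\mathcal C(\ell)=E\max_{x\in\mathbb G}\Pi([x,x+\ell)),\qquad e_\zeta(v)=2\Phi\big(-\sqrt{\zeta/(4v)}\big).
$$
Let $\mathcal T$ be the set of dates within $\frac12\min(\tau^0,T-\tau^0)$ of $\tau^0$.

**Theorem 3.1 (Efficiency bound).** *Assume the setting of Theorem 2.1 or Theorem 2.2. Procedures may be randomized and may depend on the means, on $f$ and on the distribution of $A$.*

*(i) If $\hat I$ consists of $n_T$ consecutive integers and $\xi^2n_T\to\ell\in(0,\infty)$, then*
$$
\limsup\ \min_{\tau\in\mathcal T}P_\tau(\tau\in\hat I)\le\mathcal C(\ell).
$$

*(ii) If $\xi^2k\to\zeta\in(0,\infty)$, the error probabilities of any test of $\tau^0$ against $\tau^0+k$ sum to at least $e_\zeta(\sigma^2)-o(1)$.*

These are the bounds for a single Gaussian series with jump $\xi$ and variance $\sigma^2$. They do not involve $J$ or $u^\top\Sigma^{-1}u$. The next result shows that (ii), and hence (2.1), fails in smaller dimensions.

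**Theorem 3.2 (Necessity of the dimension conditions).** *Suppose Conditions A and C hold, $\xi\to0$ and $\xi^2k\to\zeta\in(0,\infty)$. Consider tests of $\tau^0$ against $\tau^0+k$ with the means and $f$ known.*

*(i) Let $A_0$ satisfy Condition B, and put $\Sigma_0=A_0A_0^\top$. Suppose that $p=O(T)$ and $\liminf\|(I-uu^\top)\Sigma_0u\|>0$. For some $c>0$ and all large $T$, there is a test whose error sum is at most $e_\zeta(\sigma^2)-c$ for every matrix $UA_0$ of Theorem 2.1.*

*(ii) For every $\epsilon>0$ there is $\gamma>0$ such that, if $p\le\gamma T$ and $T$ is large, there is a test whose error sum is at most $e_\zeta(1/J)+\epsilon$ for every orthogonal $A$.*

Thus correlation is of some use whenever $p/T$ is bounded, unless $u$ is asymptotically an eigenvector. Non-Gaussian shape behaves differently under Condition A′. It is of no use when $p/T$ exceeds one constant, and it can be used almost fully when $p/T$ is below another.

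## 4 Construction of a feasible optimal interval

**Condition D (on the nuisance estimates):** *$\|\hat\theta_i-\theta_i^0\|_1=o_p\{\xi/\log(p\vee T)\}$ for $i=1,2$.*

This follows from the cone condition and the subexponential rate assumed in Theorem 3.1 of [14]. Following the scalar Bayes construction in [13], we use the whole least squares profile in place of its minimizer.

**Algorithm 1:** Interval of $n_T$ dates.

**Step 1:** Put $\hat\eta=\hat\theta_1-\hat\theta_2$ and $\hat\sigma^2=\sum_{t<T}\{\hat\eta^\top(x_{t+1}-x_t)\}^2/(2T\|\hat\eta\|^2)$.

**Step 2:** Give date $\tau$ the weight $\exp\{-TQ(\tau,\hat\theta_1,\hat\theta_2)/(2\hat\sigma^2)\}$.

**(Output):** A block $\breve I$ of $n_T$ consecutive dates with the largest total weight.

**Theorem 4.1.** *Suppose Conditions A–D hold for a deterministic sequence of mixing matrices, and $\xi^2n_T\to\ell\in(0,\infty)$. Then $P(\tau^0\in\breve I)\to\mathcal C(\ell)$.*

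**Corollary 4.1.** *In the setting of Theorem 2.1, let $\mathcal A$ consist of the matrices $UA_0$. In that of Theorem 2.2, let $\mathcal A=\{A\in SO(p):\|A^\top u\|_\infty\le p^{-1/3}\}$. If the means are known and $\xi^2n_T\to\ell\in(0,\infty)$, then*
$$
\sup_{\hat I}\ \inf_{\tau\in\mathcal T,\,A\in\mathcal A}P_{\tau,A}(\tau\in\hat I)\to\mathcal C(\ell),
$$
*where the supremum is over all intervals of $n_T$ dates.*

In these settings, the only asymptotic improvement available to the intervals of [14] is the post-processing of their own criterion in Algorithm 1.

## Appendix A: Proofs

### A.1 Proofs of Section 2

Subtract the means corresponding to $\tau^0$ and stack the observations as rows. Under $P_{\tau^0}$ this gives $X=ZA^\top$. Put $y=Xu=Zb$. Let $a=a_k\in\mathbb R^T$ be the indicator of $(\tau^0,\tau^0+k]$ if $k\ge0$, and minus the indicator of $(\tau^0+k,\tau^0]$ otherwise. Then
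$$
\log M_k=\frac{\xi a^\top y}{\sigma^2}-\frac{\xi^2|k|}{2\sigma^2},\qquad
\bar\Lambda_k=E(\Lambda_k\mid X),\qquad
\Lambda_k=\prod_{t,j}\frac{f(z_{tj}-\xi a_th_j)}{f(z_{tj})}.
$$
The part of the score that least squares omits is
$$
N=\xi a^\top\psi(Z)h-\xi a^\top y/\|b\|^2 .
$$
Since $h^\top b=1$ and $\int x\psi(x)f(x)\,dx=1$, we have $EN^2=\xi^2|k|(J\|h\|^2-\|b\|^{-2})$. To prove (2.1), it suffices to treat sequences $k=k_T$ along which $\xi^2k$ and $\|h\|$ converge. Write $v=\lim EN^2$.

**Lemma A.1.** *In the setting of either theorem, suppose that for every real $\lambda$,*
$$
E(e^{i\lambda N}\mid X)\to e^{-\lambda^2v/2}\quad\text{in probability}.\tag{A.1}
$$
*Then $E|\bar\Lambda_k-M_k|\to0$.*

*Proof.* Fact B.1 gives $\Lambda_k=M_ke^{N-v/2}+o_p(1)$. In Theorem 2.2 we apply it conditionally on $A$, using $\|h\|_\infty\to0$ in probability.

The variables $\Lambda_k$ have mean one and converge in law to a lognormal variable with mean one. They are therefore uniformly integrable.

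Since $|\psi(x)|\le C(1+|x|)$, every fixed exponential moment of $N$ and of $\xi a^\top y$ is eventually bounded. In Theorem 2.1 these are sums of independent centered subexponential terms with vanishing scales and bounded sum of squared scales. In Theorem 2.2 the terms are subgaussian given $A$. Hence $E|\Lambda_k-M_ke^{N-v/2}|\to0$.

By (A.1), the conditional law of $N$ converges weakly in probability to $N(0,v)$. The moment bounds then give $E(e^{N-v/2}\mid X)\to1$ in $L^2$. As $M_k$ is a function of $X$ bounded in $L^2$, the lemma follows. ∎

For a vector field $F$ on a product space with density $\prod f(z_i)$, write $\delta(F)=\sum_i\delta_iF_i$, where $\delta_ig=\psi(z_i)g-\partial_ig$. Integration by parts reads $E\{g\,\delta(F)\}=E(F\cdot\nabla g)$.

**Lemma A.2.** *Assume Condition A.*

*(i) Every bounded Lipschitz field satisfies $E\delta(F)^2\le C\,E\{\|F\|^2+\sum_i\|\partial_iF\|^2\}$, with $C$ free of the dimension.*

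*(ii) For every $\epsilon>0$ there is an even $\omega\in C_c^\infty(\mathbb R)$ with $\int\omega f=1$ and $\int\{\psi\omega-\omega'-x\}^2f\le\epsilon^2$.*

*Proof.* (i) By mollification we may take $F$ smooth. For $i\ne j$, two integrations by parts give $E(\delta_iF_i\,\delta_jF_j)=E(\partial_jF_i\,\partial_iF_j)$.

For the diagonal terms, write $\psi=\psi_1+\psi_2$ with $\psi_1$ Lipschitz and $\psi_2$ bounded. In one dimension,
$$
E\psi^2g^2=E\psi_1'g^2+2E\psi_1gg'+E\psi\psi_2g^2\le\tfrac12E\psi^2g^2+CE(g^2+g'^2).
$$
Thus $E(\delta_iF_i)^2\le CE\{F_i^2+(\partial_iF_i)^2\}$. Summing proves (i).

(ii) Suppose $g\in L^2(f)$ is orthogonal to all the functions $\psi\omega-\omega'=-(f\omega)'/f$. Since $f$ is positive and locally Lipschitz, $g$ has zero distributional derivative and is constant. These functions therefore approximate every centered function, including $x$. We may symmetrize $\omega$. Finally, $\int\omega f=\int x(\psi\omega-\omega')f$ tends to one along the approximation, so we may rescale. ∎

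**Proof of Theorem 2.1.** Put $\Gamma=A_0^\top(I-uu^\top)A_0$ and $K=Z\Gamma Z^\top$. Given $Z$, the matrix $X$ is uniform on an orbit determined by $(y,K)$. Conditioning a function of $Z$ on $X$ is therefore the same as conditioning on $(y,K)$. We construct a field that preserves $(y,K)$ and whose divergence $\delta$ is close to $N$.

*Step 1: a field with the required divergence.* Fix $\epsilon\in(0,1)$. Take $\omega$ from Lemma A.2, and take an odd $\tilde\psi\in C_c^\infty$ within $\epsilon$ of $\psi$ in $L^2(f)$. Let $\tilde N$ be $N$ with $\tilde\psi$ in place of $\psi$, and define
$$
F^0_{tj}=\xi a_t\{h_j-b_j\omega(z_{tj})/\|b\|^2\}.
$$
By independence, $\delta(F^0)$ and $\tilde N$ are both within $C\epsilon$ of $N$ in $L^2$. Also $\|F^0\|+\|\nabla\tilde N\|\le C_\epsilon$.

The variable $F^0\cdot\nabla\tilde N$ is a sum of independent terms bounded by $C_\epsilon\xi^2a_t^2(h_j^2+b_j^2)$. Its variance tends to zero by Condition B, and its mean is $E\{\delta(F^0)\tilde N\}$. Hence
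$$
E|F^0\cdot\nabla\tilde N-v|\le C\epsilon+o(1).\tag{A.2}
$$

*Step 2: projection.* Let $B$ be the $(T+1)\times p$ matrix with rows $\sqrt p\,b^\top$ and $z_1^\top\Gamma,\dots,z_T^\top\Gamma$. The matrix $BA_0^{-1}$ has Gram matrix $\operatorname{diag}(p,K)$, so $BB^\top\succeq\kappa^2\operatorname{diag}(p,K)$. Moreover $K\succeq\kappa^2ZZ^\top-\|y\|^2I$ and $\|y\|^2=O_p(T)$. By Fact B.2, $\lambda_{\min}(K)\ge\kappa^2p\{1-o_p(1)\}$.

Let $\chi_0$ increase linearly from $0$ to $1$ on $[1/4,1/2]$ and be constant on either side. Put $\chi=\chi_0\{\lambda_{\min}(K)^{1/2}/(\kappa\sqrt p)\}$. Then $P(\chi=1)\to1$ and $\|\nabla\chi\|\le C/\sqrt p$.

Where $\chi>0$, the matrix $B^+=B^\top(BB^\top)^{-1}$ has operator norm at most $C/\sqrt p$. Let $\mathsf P=B^+B$ be the projector onto the row space of $B$, and set
$$
F=\chi F^0(I-\mathsf P).
$$
Then $Fb=0$ and $F\Gamma Z^\top=0$. Thus $y$ and $K$ have zero derivative along $F$.

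*Step 3: the projection changes little.* In this step constants may depend on $\epsilon$. Since $h^\top b=1$,
$$
(F^0b)_t=\xi a_t\sum_jb_j^2\{1-\omega(z_{tj})\}/\|b\|^2 .
$$
The summands are centered, so $E\|F^0b\|^2\le C\|b\|_\infty^2$.

Let $F_t^0$ be row $t$ of $F^0$. For $s\ne t$, independence gives $E(F^0_t\cdot\Gamma z_s)^2\le C\xi^2a_t^2$. For $s=t$, note that $F_t^0$ depends only on the absolute values of the entries of $z_t$. Averaging over their signs gives the bound $C\xi^2a_t^2E\max_jz_{tj}^2\le C\xi^2a_t^2\log^2p$. Consequently
$$
E\chi^2\|F^0\mathsf P\|^2\le\frac Cp E\|F^0B^\top\|^2\le C\Big(\|b\|_\infty^2+\frac{T+\log^2p}{p}\Big)\to0.\tag{A.3}
$$

We next bound the derivatives of $\chi F^0\mathsf P$. We have $E\chi^2\mathsf P_{jj}\le Cp^{-1}E\|Be_j\|^2\le C(b_j^2+T/p)$, and therefore
$$
E\chi^2\sum_{t,j}\|(\partial_{tj}F^0)\mathsf P\|^2\le C\sum_jb_j^2\,E\chi^2\mathsf P_{jj}\to0 .
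$$
The derivative of the projector is
$$
\partial\mathsf P=(I-\mathsf P)(\partial B)^\top(B^+)^\top+B^+(\partial B)(I-\mathsf P),\qquad \partial_{sj}B=e_s(\Gamma e_j)^\top .
$$
Hence, where $\chi>0$,
$$
\sum_{s,j}\|F^0\partial_{sj}\mathsf P\|^2\le C\|F^0\|^2\|B^+\|^2+Cp\|F^0B^+\|^2\le CT/p+C\|F^0\mathsf P\|^2 .
$$
The derivative of $\chi$ contributes at most $C/p$. Lemma A.2(i) now gives $\delta(\chi F^0\mathsf P)\to0$ in $L^2$.

*Step 4: a conditional Stein equation.* We have $\delta(\chi F^0)=\chi\delta(F^0)-F^0\cdot\nabla\chi$. Together with (A.2) and Step 3, this gives
$$
E|\delta(F)-N|+E|F\cdot\nabla\tilde N-v|\le C\epsilon+o(1),
$$
where $C$ is free of $\epsilon$. Integrate by parts against $H(y,K)e^{i\lambda\tilde N}$, with $H$ smooth and compactly supported. Since $F\cdot\nabla H(y,K)=0$, we obtain
$$
E\big[e^{i\lambda\tilde N}\{\delta(F)-i\lambda F\cdot\nabla\tilde N\}\mid y,K\big]=0 .
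$$
Thus $g(\lambda)=E(e^{i\lambda N}\mid y,K)$ satisfies
$$
E|g'(\lambda)+\lambda vg(\lambda)|\le C(1+\lambda^2)\epsilon+o(1),
$$
uniformly for bounded $\lambda$. Let $T\to\infty$ and then $\epsilon\to0$. Integrating from $g(0)=1$ proves (A.1), and Lemma A.1 applies. ∎

For Theorem 2.2 we need further notation. Assume Condition A′. Put $r(x)=\psi(x)-x$ and $L(z)=\prod_jf(z_j)/\varphi(z_j)$, so that $\nabla\log L=-r$. For $O\in SO(p)$ define
$$
\Psi(O)=\log\int L(z)L(Oz)\varphi^{\otimes p}(z)\,dz .
$$
Let $\nu_O$ be the probability measure proportional to this integrand, with expectation $\langle\cdot\rangle$. Write
$$
w=Oz,\qquad D(O)=\langle r(w)w^\top\rangle,\qquad \Xi=r(w)^\top O\,r(z),\qquad \mu(O)=\langle\Xi\rangle .
$$
Under $E_m$, the matrix $O$ has density proportional to $e^{m\Psi}$ with respect to Haar measure. Given $O$, the vectors $z,z'$ are independent with law $\nu_O$, and $w'=Oz'$.

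**Lemma A.3.** *With constants depending only on $\alpha,\beta$, we have $\|\nabla\Psi\|\le\|D\|\le C\sqrt p$. The map $D$ is $C$-Lipschitz and $\mu$ is $C\sqrt p$-Lipschitz. For each $\epsilon>0$, $\nu_O(|\Xi-\mu(O)|>\epsilon p)\le C_\epsilon e^{-c_\epsilon p}$.*

*Proof.* The measure $\nu_O$ is even, and its negative log density has Hessian at least $(2\alpha-1)I$. By the Poincaré inequality in Fact B.3, odd Lipschitz maps $g_1,g_2$ and any matrix $H$ satisfy
$$
\langle\|Hg_1\|^2\rangle\le C\|H\|^2,\qquad \operatorname{Var}_{\nu_O}(g_1^\top Hg_2)\le C\|H\|^2 .\tag{A.4}
$$
In particular $D$ has bounded operator norm.

Differentiate along $e^{sS}O$, with $S$ skew symmetric. The derivative of $\Psi$ is $-\langle r(w)^\top Sw\rangle=-S\cdot D$. The derivative of $H\cdot D$ is
$$
\langle(Sw)^\top\operatorname{diag}\{r'(w)\}Hw\rangle+\langle r(w)^\top HSw\rangle-\operatorname{Cov}_{\nu_O}\{r(w)^\top Hw,\ r(w)^\top Sw\}.
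$$
By (A.4), this is at most $C\|H\|\|S\|$ in absolute value. The same calculation for $\mu$, with $Or(z)$ in place of $Hw$, gives the bound $C\sqrt p\,\|S\|$.

Finally, $4\Xi=\|r(w)+Or(z)\|^2-\|r(w)-Or(z)\|^2$. Each norm is a Lipschitz function of $z$ with mean $O(\sqrt p)$, so Fact B.3 gives the tail bound. ∎

By Lemma A.3 and Fact B.3, $\Psi-E_0\Psi$ is subgaussian under Haar measure with a bounded parameter. Convergence in probability is therefore the same under $E_0$, $E_1$ and $E_2$.

**Lemma A.4.** *We have $E_0\Psi\le C\log p$. Under each of $E_0,E_1,E_2$, in probability,*
$$
\|w\|^2/p\to1,\qquad r(w)^\top w/p\to0,\qquad \Xi/p\to0,\qquad p^{-1}\sum_j|D_{jj}|\to0 .
$$

*Proof.* For $\lambda<\alpha/2$ let $G(\lambda)=\log\int e^{\lambda x^2}f$. The tilted density has score $\psi_\lambda(x)=\psi(x)-2\lambda x$. Under this density, integration by parts gives $\operatorname{Cov}(x^2,x\psi_\lambda)=2G'$. Also $x\psi_\lambda-(\alpha-2\lambda)x^2$ is nondecreasing in $|x|$, so its covariance with $x^2$ is nonnegative.

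It follows that $(\alpha-2\lambda)G''\le2G'$. Since $G'(0)=1$, we get $G(\lambda)\le-\frac\alpha2\log(1-2\lambda/\alpha)$. The Legendre transform of $G$ is thus at least $\alpha I$, where $I(x)=(x-1-\log x)/2$.

Let $q$ and $q_0$ be the densities of $\|z\|^2/p$ under $f^{\otimes p}$ and $\varphi^{\otimes p}$. Since $f$ decreases on $(0,\infty)$, so does $q(x)/x^{p/2-1}$. The interval $[x(1-1/p),x]$ therefore has probability at least $xq(x)/(2p)$. Chernoff's bound and Stirling's formula give
$$
q(x)\le\frac{2p}{x}e^{-\alpha pI(x)+Cx},\qquad q_0(x)\ge\frac cxe^{-pI(x)} .
$$
Choose $\rho>0$ with $(2+\rho)\alpha>1+\rho$. Then, for large $p$,
$$
\int(q/q_0)^{1+\rho}q\le p^C .\tag{A.5}
$$

Now $E_0e^\Psi=\int q^2/q_0\in[1,p^C]$, and Jensen's inequality proves the first assertion.

Under $E_1$, both $z$ and $w$ have density $(q/q_0)/E_0e^\Psi$ relative to $f^{\otimes p}$. The first two limits hold under $f^{\otimes p}$ with exponentially small deviation probabilities. Hölder's inequality and (A.5) transfer them to $E_1$.

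Under $E_1$ and given $(z,w)$, the matrix $O$ is uniform subject to $Oz=w$. Hence
$$
\Xi=\{r(w)^\top w\}\{r(z)^\top z\}/\|w\|^2+O_p(\sqrt p)=o_p(p).
$$

Lastly, symmetry among coordinates gives $E_0D_{jj}=E_0\{r(w)^\top w\}/p\to0$. Lemma A.3 and Fact B.3 give $\operatorname{Var}_0D_{jj}\le C/p$, which proves the fourth limit. ∎

**Lemma A.5.** *There is $c_0=c_0(\alpha,\beta)>0$ such that $E_0e^{m\Psi}\le e^{o(p^2)}$ uniformly over $0\le m\le c_0p$.*

*Proof.* We first show that
$$
E_2\|D\|^2=E_2\big[\{r(w)^\top r(w')\}(w^\top w')\big]=o(p).\tag{A.6}
$$
The Stein kernel $\omega_0(x)=f(x)^{-1}\int_x^\infty tf(t)\,dt$ satisfies $0\le\omega_0\le1/\alpha$ and $\psi\omega_0-\omega_0'=x$. In particular $|\omega_0'(x)|\le C|x|$. Consider the field
$$
g_j=\{1-\omega_0(w_j)\}r(w_j')
$$
in the variable $w$. It has $\delta(g)=r(w)^\top r(w')$.

Let $\mathsf P$ project onto the span of $w,w'$, and let $\mathcal G$ be their $2\times2$ Gram matrix. Let $\chi\in[0,1]$ be a smooth function of $\mathcal G$ that equals one if $\|\mathcal G/p-I\|\le1/4$ and zero if $\|\mathcal G/p-I\|\ge1/2$.

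Under $E_2$, the density of $(w,w')$ relative to $f^{\otimes2p}$ is proportional to $\int L(O^\top w)L(O^\top w')\,dO$. This is a function of $\mathcal G$, and the field $(I-\mathsf P)g$ preserves $\mathcal G$. Integration by parts therefore gives
$$
E_2\{\chi\,(w^\top w')\,\delta(g)\}=E_2\{\chi\,(w^\top w')\,\delta(\mathsf Pg)\}.\tag{A.7}
$$
With $e=w'/\|w'\|$ and $\bar w=w-(e^\top w)e$, direct differentiation yields
$$
\delta(\mathsf Pg)=\frac{\bar w^\top g}{\|\bar w\|^2}\{\psi(w)^\top\bar w-p+2\}+(e^\top g)\{\psi(w)^\top e\}-\sum_j\mathsf P_{jj}\,\partial_jg_j .\tag{A.8}
$$

The following orders hold in every fixed moment norm under $E_2$.

Given $O$ and $w$, the vectors $w'$ and $r(w')$ are centered and subgaussian with bounded parameter. Hence $w^\top w'$, $\psi(w)^\top w'$, $w^\top g$ and $\delta(g)$ are $O(\sqrt p)$.

The variable $w'^\top g$ has conditional mean $\sum_j\{1-\omega_0(w_j)\}D_{jj}$ and conditional variance $O(p)$. It is also bounded by $C\|w'\|^2$. By Lemma A.4 it is $o(p)$.

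Lemma A.4 also gives $\psi(w)^\top w-p=o(p)$, and subgaussian tails give $\max_j|\partial_jg_j|=O(\log p)$.

Thus each term in (A.8) is $o(\sqrt p)$ on the support of $\chi$. Since $\chi\to1$ in probability, (A.7) proves (A.6). As $\|D\|^2/p$ is bounded, it follows that $E_0\|D\|=o(\sqrt p)$.

Fact B.3 and Lemma A.3 now give
$$
\log E_0e^{m\Psi}\le mE_0\Psi+\log E_0\exp(Cm^2\|D\|^2/p).
$$
The variable $\|D\|-E_0\|D\|$ is subgaussian with variance proxy $C/p$. If $m\le c_0p$ with $c_0$ small, the right side is therefore at most
$$
Cm\log p+Cm^2(E_0\|D\|)^2/p+C=o(p^2).\qquad∎
$$

**Proof of Theorem 2.2.** Take $c_*=c_0/2$. If (A.1) holds after further observations are appended, it holds for the original data by the tower property. We may therefore assume $T=\lfloor c_*p\rfloor$.

Let $A^*$ be an independent draw from the conditional law of $A$ given $X$. Put $O=A^{*\top}A$ and $Z^*=XA^*=ZO^\top$. Then $Z^*$ has the same law as $Z$. Define
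$$
\bar L(Z)=\int\prod_tL(Uz_t)\,dU,
$$
so that $\bar L(Z)=\bar L(X)$ is the density of $X$ relative to a standard Gaussian matrix. Relative to Haar measure for $A$ and $O$ and Gaussian measure for $Z$, the triple $(A,O,Z)$ has density
$$
\prod_tL(z_t)L(Oz_t)\big/\bar L(Z).
$$
Hence $A$ is independent of $(O,Z)$, and the law of $(O,Z)$ is invariant under permutations and sign changes of the rows of $Z$. Also $P(\bar L\le e^{-p})\le e^{-p}$. By Cauchy–Schwarz, any event $\mathcal E$ in $(O,Z)$ satisfies
$$
P(\mathcal E)\le e^{-p}+e^p\,(E_0e^{2T\Psi})^{1/2}\,\{E_0\,\nu_O^{\otimes T}(\mathcal E)\}^{1/2}.\tag{A.9}
$$

Let $H=r(Z^*)\,O\,r(Z)^\top/p$. Fix $\epsilon>0$, and let $\mathcal E$ be the event that $|H_{tt}|>2\epsilon$ for at least $\epsilon T$ indices.

Lemma A.4 gives $E_0\mu=o(p)$. By Lemma A.3 and Fact B.3, the event $|\mu(O)|>\epsilon p$ has Haar probability at most $e^{-cp^2}$. Outside this event, the tail bound in Lemma A.3 gives $\nu_O^{\otimes T}(\mathcal E)\le2^Te^{-cpT}$. Here $c$ depends on $\epsilon$.

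Lemma A.5 and (A.9) imply $P(\mathcal E)\to0$. Exchangeability and $EH_{11}^2\le C$ then give $E|H_{11}|\to0$.

For the off-diagonal entries, Cauchy–Schwarz gives
$$
E\|H\|^2\le p^{-2}E\|r(Z)r(Z)^\top\|^2\le CT,
$$
so $EH_{12}^2\le C/T$. Sign invariance makes the variables $H_{st}+H_{ts}$, $s<t$, orthogonal. Therefore
$$
E|\xi^2a^\top Ha|\le\xi^2|k|\,\{E|H_{11}|+(2EH_{12}^2)^{1/2}\}\to0 .
$$

Let $N^*$ be $N$ computed from $(A^*,Z^*)$. Then $N=d^\top b$ and $N^*=d^{*\top}b$, where $d=\xi r(Z)^\top a$ and $d^*=\xi O^\top r(Z^*)^\top a$. The vector $b=A^\top u$ is uniform on the sphere and independent of $(d,d^*)$.

By the law of large numbers, $\|d\|^2/p$ and $\|d^*\|^2/p$ tend to $v$. We have just shown that $d^\top d^*/p=\xi^2a^\top Ha\to0$. Hence $(N,N^*)$ converges to a pair of independent $N(0,v)$ variables.

Finally, $E|E(e^{i\lambda N}\mid X)|^2=Ee^{i\lambda(N-N^*)}\to e^{-\lambda^2v}$, while $Ee^{i\lambda N}\to e^{-\lambda^2v/2}$. This proves (A.1), and Lemma A.1 applies. ∎

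### A.2 Proofs of Section 3

We use two properties of $\mathcal Z$. First, the process $M_k$, indexed by $\zeta=\xi^2k$, converges in law to $\mathcal Z$ on bounded subsets of $\mathbb G$. This is the functional central limit theorem if $\xi_\infty=0$. Otherwise it is Lindeberg's theorem for $y_t=b^\top z_t$.

Second, for $\zeta\in\mathbb G$ and any nonnegative functional $G$, the Cameron–Martin formula gives
$$
E\big[\mathcal Z(\zeta)\,G\{\mathcal Z(\zeta+\cdot)/\mathcal Z(\zeta)\}\big]=EG(\mathcal Z).\tag{A.10}
$$

**Proof of Theorem 3.1.** (i) Fix $R$, avoiding lattice points if $\xi_\infty>0$. Let $\mathcal K=\{k:|k|\le R\xi^{-2}\}$ and $\mathbb G_R=\mathbb G\cap[-R,R]$. The average coverage over the dates $\tau^0+\mathcal K$ is at most
$$
|\mathcal K|^{-1}E\max_I\sum_{k\in I\cap\mathcal K}\bar\Lambda_k,
$$
where $I$ ranges over blocks of $n_T$ integers. By (2.1) we may replace $\bar\Lambda_k$ by $M_k$. The second moments of $M_k$ are bounded, so the limit is
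$$
|\mathbb G_R|^{-1}E\max_x\int_{[x,x+\ell)\cap\mathbb G_R}\mathcal Z .
$$
For $S\subset\mathbb G$ write $\rho(S)=\max_x\int_{[x,x+\ell)\cap S}\mathcal Z\big/\int_S\mathcal Z$. By (A.10), the last display equals
$$
|\mathbb G_R|^{-1}\int_{\mathbb G_R}E\{\mathcal Z(\zeta)\rho(\mathbb G_R)\}\,d\zeta=|\mathbb G_R|^{-1}\int_{\mathbb G_R}E\rho(\mathbb G_R-\zeta)\,d\zeta .
$$
The integrand is at most one and tends to $\mathcal C(\ell)$ as $R-|\zeta|\to\infty$. Letting $R\to\infty$ proves (i).

(ii) The smallest error sum is $E\min(1,\bar\Lambda_k)$. By (2.1) it tends to $E\min\{1,\mathcal Z(\zeta)\}=e_\zeta(\sigma^2)$. ∎

**Proof of Theorem 3.2.** The hypotheses differ only on $\mathcal I=(\tau^0,\tau^0+k]$. Since the means are known, the noise is observed at the other $n=T-k\ge T/2$ times. Write $\mathbb P_n$ for the average over these times.

(i) Put $g=(I-uu^\top)\Sigma u$ and $\hat g=(I-uu^\top)\mathbb P_n(\varepsilon\varepsilon^\top)u$. The norm of $g$ does not depend on $U$ and is eventually at least some $c_1>0$. Bounded fourth moments give $E\|\hat g\|^2\le C(1+p/n)\le C$ and $g^\top\hat g-\|g\|^2\to0$ in $L^2$, uniformly in $U$.

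For a small fixed $s>0$ let $w=u-s\hat g$, so that $w^\top u=1$. Reject $\tau^0$ if $\sum_{t\in\mathcal I}w^\top(x_t-\theta_2^0)>k\xi/2$. By the Berry–Esseen theorem applied given $w$, the error sum is $Ee_\zeta(V)+o(1)$, where
$$
V=w^\top\Sigma w=u^\top\Sigma u-2sg^\top\hat g+s^2\hat g^\top\Sigma\hat g .
$$
The function $e_\zeta$ is Lipschitz and has a positive derivative. The error sum is thus at most $e_\zeta(\sigma^2-2sc_1^2)+Cs^2+o(1)$. Taking $s$ small proves (i).

(ii) We use score matching [12]. Let $r(x)=\psi(x)-x$, and choose an odd $\tilde r\in C_c^\infty$ with $\int(\tilde r-r)^2f\le\rho$. For orthogonal $O$ with columns $o_j$, put
$$
\Delta_O(x)=O\tilde r(O^\top x)-Ar(A^\top x).
$$
With the Lipschitz function $m(x)=\tilde r(x)^2+2x\tilde r(x)-2\tilde r'(x)$, integration by parts gives
$$
E\|\Delta_O(\varepsilon)\|^2=\sum_jE\,m(o_j^\top\varepsilon)+p(J-1).
$$

Let $\hat O$ minimize $\sum_j\mathbb P_nm(o_j^\top\varepsilon)$. We make the choice equivariant by applying an independent uniform rotation to the data first and undoing it afterwards. Symmetrization and contraction give
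$$
E\sup_{\|o\|=1}|(\mathbb P_n-E)\,m(o^\top\varepsilon)|\le C_\rho\sqrt{p/n}.
$$
Comparison with $O=A$ yields $E\|\Delta_{\hat O}(\varepsilon)\|^2\le p(\rho+C_\rho\sqrt\gamma)$ for a new observation $\varepsilon$.

The second moment matrix of $A^\top\Delta_{\hat O}(\varepsilon)$ is invariant under signed permutations, so it is scalar. Hence $E\{u^\top\Delta_{\hat O}(\varepsilon)\}^2\le\rho+C_\rho\sqrt\gamma$ for every orthogonal $A$.

With $x_t^\circ=x_t-\theta_2^0$, reject $\tau^0$ if
$$
\hat S=\xi\sum_{t\in\mathcal I}u^\top\{x_t^\circ+\hat O\tilde r(\hat O^\top x_t^\circ)\}>J\zeta/2 .
$$
Let $S=\xi\sum_{t\in\mathcal I}h^\top\psi(A^\top x_t^\circ)$. Since $\Delta_O$ is odd, under $\tau^0$ we have $E(\hat S-S)^2\le\xi^2k(\rho+C_\rho\sqrt\gamma)$.

Along any sequence of orthogonal $A$, we have $S\Rightarrow N(0,J\zeta)$ under $\tau^0$. By Fact B.1 the test $S>J\zeta/2$ has limiting error sum $e_\zeta(1/J)$. Choosing first $\rho$ and then $\gamma$ small makes the two tests disagree with arbitrarily small probability under $\tau^0$. Uniform integrability of $\Lambda_k$ gives the same conclusion under $\tau^0+k$. ∎

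### A.3 Proofs of Section 4

**Proof of Theorem 4.1.** Bernstein's inequality and a union bound give
$$
\max_t\|\varepsilon_t\|_\infty+\max_{k\ne0}|k|^{-1/2}\|X^\top a_k\|_\infty=O_p\{\log(p\vee T)\}.
$$
By Condition D, $\max_t|(\hat\eta-\eta^0)^\top\varepsilon_t|=o_p(\xi)$ and $\|\hat\eta\|/\xi\to1$ in probability. Hence $\hat\sigma^2\to\sigma^2$ in probability. The Hájek–Rényi inequality gives
$$
\max_k|\xi a_k^\top y|\big/(1+\xi^2|k|)^{2/3}=O_p(1).
$$

Let $\hat M_k$ be the weight of $\tau^0+k$ divided by that of $\tau^0$. Expanding $Q$ and using the preceding bounds, we obtain, uniformly in $k$,
$$
\log\hat M_k=\log M_k+o_p(1)(1+\xi^2|k|).
$$
Thus $\hat M$ converges to $\mathcal Z$ on bounded sets, and $\hat M_k\le O_p(1)e^{-\xi^2|k|/(4\sigma^2)}$ uniformly. The normalized weight of a block, as a function of its scaled left endpoint $x$, therefore converges in law to $\Pi([x,x+\ell))$. Its maximizer is tight.

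The limit has an almost surely unique maximizer $x^*$, by a perturbation argument of the kind used in [15]. Write $W=W^\perp+\vartheta\arctan$, with $\vartheta$ normal and independent of $W^\perp$. Given $W^\perp$, the function
$$
\vartheta\mapsto\max_x\log\int_{[x,x+\ell)}\mathcal Z
$$
is convex, and hence differentiable almost everywhere. At a point of differentiability, all maximizing windows have the same $\mathcal Z$-weighted mean of $\arctan$. That mean is strictly increasing in $x$, which proves uniqueness.

The scaled left endpoint of $\breve I-\tau^0$ thus converges in law to $x^*$. For $S\subset\mathbb G$, (A.10) gives
$$
E\,\Pi(x^*+S)=\int_{\mathbb G}E\Big[\mathbf 1\{-x^*\in S\}\frac{\mathcal Z(-\zeta)}{\int_{\mathbb G}\mathcal Z}\Big]d\zeta=P(-x^*\in S).
$$
In particular $x^*$ has no atoms when $\mathbb G=\mathbb R$. In the lattice case the unscaled endpoints are integers and $n_T$ is eventually constant. In both cases the coverage converges to $P\{-x^*\in[0,\ell)\}=\mathcal C(\ell)$. ∎

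**Proof of Corollary 4.1.** The distribution of $A$ gives $\mathcal A$ probability tending to one. Theorem 3.1(i) therefore bounds the upper limit by $\mathcal C(\ell)$. Conversely, Theorem 4.1 with $\hat\theta_i=\theta_i^0$ applies along every sequence in $\mathcal T\times\mathcal A$, so its conclusion holds uniformly over that set. ∎

## Appendix B: Auxiliary results

**Fact B.1** (local asymptotic normality; [13], Chapter II). *Let the $z_i$ be i.i.d. with density $f$ and finite Fisher information $J$. If $\max_i|d_i|\to0$ and $\sum_id_i^2=O(1)$, then*
$$
\sum_i\log\frac{f(z_i-d_i)}{f(z_i)}=\sum_id_i\psi(z_i)-\frac J2\sum_id_i^2+o_p(1).
$$

**Fact B.2** ([3]). *Let $Z$ be $T\times p$ with i.i.d. centered entries of unit variance and finite fourth moment. If $T/p\to\gamma\in(0,1)$, then $\lambda_{\min}(ZZ^\top)/p\to(1-\sqrt\gamma)^2$ in probability.*

Deleting rows cannot decrease this eigenvalue. Hence it is at least $p\{1-o_p(1)\}$ when $T/p\to0$.

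**Fact B.3** ([17], Chapter 5; [19], Chapter 5; [10]). *The logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2sE\|\nabla g\|^2$ holds with $s=1/c$ for a density $e^{-V}$ with $\nabla^2V\succeq cI$. It holds with $s=C/p$ for Haar measure on $SO(p)$ in the Frobenius metric. It implies*
$$
\operatorname{Var}g\le sE\|\nabla g\|^2,\qquad Ee^{g-Eg}\le Ee^{s\|\nabla g\|^2}.
$$
*In particular, a centered $1$-Lipschitz function is subgaussian with variance proxy at most $2s$.*
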